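# Augmented Barrier Certificates for Stochastic Hybrid Systems via a Single Geometric Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof of the theorem of Zaker, Akbarzadeh, Samari and Lavaei that converts a control barrier certificate (CBC) of a stochastic hybrid system into an augmented control sub-barrier certificate (A-CSBC). We first observe that its dwell-time condition says exactly that a certain interval is nonempty. We then weight the CBC by $q^{\vartheta}$, where $\vartheta$ is the jump counter and $q$ is any point of that interval. One line for flows and one for jumps replace the six estimates of the original proof, and the constants are no worse. As in that proof, these constants require uniformly bounded disturbances and an input that satisfies the CBC inequalities throughout each transition. On compact state sets, the input requirement can be dropped at the price of a larger additive constant. On unbounded state sets, we show by an example that it cannot be dropped in general. We also include short proofs of the accompanying small-gain theorem and probability bound.

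**Key words:** Stochastic hybrid systems, control barrier certificates, dwell-time conditions, small-gain reasoning

## 1 Introduction

Stochastic hybrid systems (Cassandras & Lygeros 2006) describe noisy physical processes that are interrupted by discrete events. Their safety can be studied on finite approximations (Abate et al. 2008), whose size grows quickly with the dimension. Barrier certificates (Prajna et al. 2007) avoid this cost by bounding the probability of failure through the expected evolution of one nonnegative function. In the hybrid setting, however, this function may grow during flows or at jumps, and the two effects have to be balanced.

Zaker et al. (2024), cited below as [Z], achieve this balance by multiplying a CBC by a weight that depends on the time since the last jump. Their main construction [Z, Theorem 5.4] yields local certificates that can then be composed across a network. Its proof has three parts: *(i)* a flow estimate, derived by different methods for the two signs of the flow rate, *(ii)* a flow and a jump computation for each of three weights, and *(iii)* two continuity arguments that select auxiliary parameters.

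Our primary contribution is a proof in which no estimate is split according to the rates. The flow estimate is one application of Itô's formula. The three weights are instances of $q^\vartheta$, and the admissible bases $q$ form an explicit interval, so part *(ii)* takes two lines and part *(iii)* disappears. The whole argument consists of Lemma 5.3 and Theorem 5.4 below, and it invokes no result of [Z].

Two hypotheses that enter [Z] through its proofs are made explicit here. One is a uniform bound on the disturbances. The other is that the applied input satisfies the CBC inequalities throughout the transition, which we call *compatibility*. Under these hypotheses, we recover the theorem with its weights and with equal or better constants. On compact state sets, to which [Z, Remark 2.3] restricts attention, the statement also holds without compatibility, with a different additive constant. With neither compatibility nor compactness, it is false (Example 6.2).

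The closest earlier proof is that of Swikir et al. (2020, Theorem 15), who introduce the three weights for simulation functions of deterministic impulsive systems. It also consists of six computations and two continuity arguments. Lavaei et al. (2022, Theorem 4.3) state the corresponding three-case result for barrier certificates of a single stochastic system.

The tools we use are classical. Weighting a Lyapunov function by the exponential of a clock appears in Liberzon et al. (2014) and Mironchenko et al. (2018), where destabilizing jumps and destabilizing flows are handled by two different clocks. A single dwell-time inequality for both situations appears in Hespanha et al. (2008), and the integrating factor in Lemma 5.3 is a textbook device. The simplification comes from leaving the base of the weight free and reading the hypothesis as the nonemptiness of its range.

## 2 Stochastic Hybrid Systems

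### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $a^+=\max\{a,0\}$. All processes live on a filtered probability space satisfying the usual conditions. It carries a Brownian motion $\mathbb W$ and Poisson processes $P^1,\dots,P^{\mathsf r}$ with rates $\lambda_1,\dots,\lambda_{\mathsf r}$, all mutually independent. The subsystem index is shown only in Section 4.

### 2.2 Stochastic Hybrid Systems

We begin by recalling the model of [Z].

**Definition 2.1.** A stochastic hybrid system (SHS) $\Phi$ has state, input and disturbance sets $X\subseteq\mathbb R^n$, $U\subseteq\mathbb R^m$ and $W\subseteq\mathbb R^p$. Between jump instants, it flows according to
$$
\mathsf dx=f_1(x,\nu,w)\,\mathsf dt+\sigma(x)\,\mathsf d\mathbb W_t+\sum_{j=1}^{\mathsf r}\rho_j(x(t^-))\,\mathsf dP^j_t. \tag{2.1}
$$
At a jump instant, the state moves to $f_2(x,\nu,w,\varsigma)\in X$, where $\varsigma$ is a fresh sample of an i.i.d. noise. The maps $f_1,f_2,\sigma,\rho_j$ are Lipschitz. Consecutive jump instants are $\vartheta\tau$ apart, with
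$$
\vartheta\in J:=\{\varepsilon_1,\dots,\varepsilon_2\},
$$
for a fixed $\tau>0$ and integers $1\le\varepsilon_1\le\varepsilon_2$.

Following [Z], the model is taken to be well posed on $X$: solutions, their left limits and the points $x+\rho_j(x)$ lie in $X$. Disturbances are adapted càdlàg processes with values in $W$. Throughout, they satisfy
$$
\|w(t)\|\le\bar w<\infty, \tag{2.2}
$$
which is the uniform bound used in the proof of [Z, Theorem 5.4].

For a function $V$ of class $C^2$ near $X$, the generator of (2.1) is
$$
\mathcal LV=\nabla V^\top f_1+\tfrac12\mathsf{Tr}\big(\sigma\sigma^\top\nabla^2V\big)+\sum_{j=1}^{\mathsf r}\lambda_j\big(V(x+\rho_j(x))-V(x)\big).
$$
We use Itô's formula (Øksendal & Sulem 2005, Chapter 1) in the following form: for every $a\in\mathbb R$ and every solution of (2.1),
$$
M_t:=e^{at}V(x(t))-V(x(0))-\int_0^te^{as}(\mathcal LV+aV)(x(s),\nu(s),w(s))\,\mathsf ds \tag{2.3}
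$$
is a local martingale.

### 2.3 Augmented SHS

The timing of jumps is encoded by a counter.

**Definition 2.2.** The augmented SHS (A-SHS) $\mathcal A(\Phi)$ has state set $\mathbb X=X\times\{0,\dots,\varepsilon_2\}$. Given an input $\nu$ and a disturbance segment $w$ on $[0,\tau)$, it moves from $(x,\vartheta)$ to $(x',\vartheta')$ in one of two ways:

1. *Flow*, enabled if $\vartheta\le\varepsilon_2-1$: $\vartheta'=\vartheta+1$ and $x'=x(\tau^-)$, where $x(\cdot)$ solves (2.1) from $x$.
2. *Jump*, enabled if $\vartheta\in J$: $\vartheta'=0$ and $x'=f_2(x,\nu(0),w(0),\varsigma)$.

Inputs are taken from a nonempty class $\mathscr U$ of $U$-valued laws that depend causally on the subsystem's own state and make (2.1) well posed. In [Z], $\mathscr U$ consists of the *held* inputs, which are constant on $[0,\tau)$. Sections 3–5 apply to this class and to any other.

The choice between enabled transitions may depend on the past but not on future noise. One-step expectations are conditional on the past and on this choice.

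## 3 Augmented Control (Sub-)Barrier Certificates

In this section, we recall the two augmented certificates of [Z] and the guarantee they provide. Given initial and unsafe sets $X_0,X_u\subseteq X$, put $\mathbb X_0=X_0\times\{0\}$ and $\mathbb X_u=X_u\times\{0,\dots,\varepsilon_2\}$.

**Definition 3.1.** A function $\mathcal B:\mathbb X\to[0,\infty)$ is an A-CSBC if there are constants $0<\gamma<1$, $\kappa>0$ and $\mu,\beta,\varphi,\eta\ge0$ such that
$$
\mathcal B\ge\kappa\|x\|^2\ \text{on }\mathbb X,\qquad \mathcal B\le\mu\ \text{on }\mathbb X_0,\qquad \mathcal B\ge\beta\ \text{on }\mathbb X_u, \tag{3.1a}
$$
and each $(x,\vartheta)\in\mathbb X$ admits $\nu\in\mathscr U$ for which
$$
\mathbb E[\mathcal B(x',\vartheta')]\le\gamma\mathcal B(x,\vartheta)+\varphi\|w(0)\|^2+\eta \tag{3.1b}
$$
under every disturbance segment and every enabled transition.

**Definition 3.2.** For an interconnected A-SHS (cf. Definition 4.1), a function $\mathcal B\ge0$ is an augmented control barrier certificate (A-CBC) if it satisfies the last two inequalities of (3.1a) with $\beta>\mu\ge0$, and (3.1b) without the disturbance term.

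The next bound is due to Kushner (1967). We give the standard stopping argument, arranged to cover both branches of [Z, Theorem 3.4] at once.

**Theorem 3.3.** *Let $\mathcal B$ be an A-CBC, and start the network in $\mathbb X_0$ under a measurable controller achieving (3.1b). Let $\mathcal B_k$ be the value of $\mathcal B$ after $k$ transitions, jumps included, and set $g=\max\{\gamma,1-\eta/\beta\}$. Then, for every integer $\mathcal T\geq0$,*
$$
\Pr\Big\{\max_{0\le k\le\mathcal T}\mathcal B_k\ge\beta\Big\}\le\frac1\beta\Big(g^{\mathcal T}\mu+\eta\sum_{k=0}^{\mathcal T-1}g^k\Big). \tag{3.2}
$$

**Proof.** Let $K$ be the first index with $\mathcal B_K\ge\beta$. Put $Y_k=\mathcal B_k$ for $k<K$ and $Y_k=\beta$ for $k\ge K$. On $\{k<K\}$, one has $Y_{k+1}\le\mathcal B_{k+1}$, whose conditional mean is at most $gY_k+\eta$. On $\{k\ge K\}$, one has $Y_{k+1}=\beta\le gY_k+\eta$. Hence $\mathbb EY_{k+1}\le g\,\mathbb EY_k+\eta$. Iterating from $Y_0\le\mu$ and using $\beta\Pr\{K\le\mathcal T\}\le\mathbb EY_{\mathcal T}$ gives (3.2). $\blacksquare$

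If $\beta\ge\eta/(1-\gamma)$, the bound equals $1-(1-\frac\mu\beta)(1-\frac\eta\beta)^{\mathcal T}$. Otherwise, it equals $\frac\mu\beta\gamma^{\mathcal T}+\frac{\eta}{(1-\gamma)\beta}(1-\gamma^{\mathcal T})$. For $\eta=0$, it is $\mu/\beta$ at every horizon.

## 4 Compositional Construction of A-CBC

Here, we record how local certificates combine. The theorem is [Z, Theorem 4.2], and the proof is a condensed form of the computation given there.

**Definition 4.1.** The interconnection of A-SHSs $\mathcal A_i(\Phi_i)$, $i=1,\dots,N$, has as its state, initial and unsafe sets the products of the local ones. In one step, every subsystem takes an enabled transition, and $w_i(0)$ stacks the states $x_j$ of its neighbors $j\in\mathcal N_i\subseteq\{1,\dots,N\}\setminus\{i\}$.

**Theorem 4.2.** *Let each subsystem have an A-CSBC $\mathcal B_i$. Put $\psi_{ij}=\varphi_i/\kappa_j$ for $j\in\mathcal N_i$, and $\psi_{ij}=0$ otherwise. Suppose that $\xi_1,\dots,\xi_N>0$ and $\Gamma\in(-1,0)$ satisfy*
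$$
(\gamma_j-1)\xi_j+\sum_i\xi_i\psi_{ij}\le\Gamma\xi_j\quad\text{for all }j,\qquad \sum_i\xi_i\beta_i>\sum_i\xi_i\mu_i.
$$
*Then $\mathcal B=\sum_i\xi_i\mathcal B_i$ is an A-CBC with $\gamma=1+\Gamma$ and $(\mu,\beta,\eta)=\sum_i\xi_i(\mu_i,\beta_i,\eta_i)$.*

**Proof.** The bounds on $\mathbb X_0$ and $\mathbb X_u$ follow by summation. By (3.1a), $\varphi_i\|w_i(0)\|^2\le\sum_j\psi_{ij}\mathcal B_j$. Under the local inputs, summing (3.1b) therefore yields
$$
\mathbb E[\mathcal B(x',\vartheta')]\le\sum_j\Big(\xi_j\gamma_j+\sum_i\xi_i\psi_{ij}\Big)\mathcal B_j+\eta\le(1+\Gamma)\mathcal B+\eta.\qquad\blacksquare
$$

## 5 Construction of A-CSBC

In this section, we prove the main result, independently of Theorems 3.3 and 4.2. The starting point is the following certificate for the original system [Z, Definition 5.1].

**Definition 5.1.** A $C^2$ function $\bar{\mathcal B}:X\to[0,\infty)$ is a CBC for $\Phi$ if there are constants $\gamma_1\in\mathbb R$, $\gamma_2,\bar\kappa>0$ and $\bar\mu,\bar\beta,\bar\varphi_1,\bar\varphi_2,\bar\eta_1,\bar\eta_2\ge0$ such that
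$$
\bar{\mathcal B}\ge\bar\kappa\|x\|^2\ \text{on }X,\qquad \bar{\mathcal B}\le\bar\mu\ \text{on }X_0,\qquad \bar{\mathcal B}\ge\bar\beta\ \text{on }X_u, \tag{5.1a}
$$
and, at every $x\in X$, each of the following holds for some $\nu\in U$ and all $w\in W$:
$$
G(x,\nu,w):=\mathcal L\bar{\mathcal B}(x,\nu,w)+\gamma_1\bar{\mathcal B}(x)\le\bar\varphi_1\|w\|^2+\bar\eta_1, \tag{5.1b}
$$
$$
\mathbb E\big[\bar{\mathcal B}(f_2(x,\nu,w,\varsigma))\big]\le\gamma_2\bar{\mathcal B}(x)+\bar\varphi_2\|w\|^2+\bar\eta_2. \tag{5.1c}
$$

**Definition 5.2.** An input is *compatible at $x$* if, for every disturbance segment,

1. inequality (5.1b) holds almost surely at $(x(t),\nu(t),w(t))$ along the flow from $x$, for almost every $t\in[0,\tau)$, and
2. inequality (5.1c) holds at $(x,\nu(0),w(0))$.

This is how [Z] uses the CBC: the proof of its Lemma 5.3 substitutes (5.1b) under the time integral, and the proof of its Theorem 5.4 applies (5.1c) at jumps. A state feedback that satisfies (5.1b) and (5.1c) on $X$, and has a well-posed closed loop, is compatible at every state. If the controller knows which transition occurs, the two clauses may be met by different inputs, and the proofs below are unchanged.

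We first bound the growth of the CBC over one flow. The sign of $\gamma_1$ plays no role. Set
$$
h:=\int_0^\tau e^{-\gamma_1s}\,\mathsf ds.
$$

**Lemma 5.3.** *Along a flow from $x$, write $G_t=G(x(t),\nu(t),w(t))$. If $\mathbb E[G_t^+]\le c$ for almost every $t\in[0,\tau)$, then*
$$
\mathbb E\big[\bar{\mathcal B}(x(\tau^-))\big]\le e^{-\gamma_1\tau}\bar{\mathcal B}(x)+hc. \tag{5.2}
$$

**Proof.** Solve (2.1) on $[0,\tau]$. Almost surely no Poisson event occurs at $\tau$, so $x(\tau)=x(\tau^-)$. Take $V=\bar{\mathcal B}$ and $a=\gamma_1$ in (2.3), let $T_k\uparrow\infty$ localize $M_{\cdot\wedge\tau}$, and put $S_k=T_k\wedge\tau$. Since $\mathbb E M_{S_k}=0$,
$$
\mathbb E\big[e^{\gamma_1S_k}\bar{\mathcal B}(x(S_k))\big]\le\bar{\mathcal B}(x)+c\int_0^\tau e^{\gamma_1t}\,\mathsf dt.
$$
Almost surely $S_k=\tau$ for all large $k$. As $\bar{\mathcal B}\ge0$, Fatou's lemma and multiplication by $e^{-\gamma_1\tau}$ give (5.2). $\blacksquare$

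We now state the main result.

**Theorem 5.4.** *Let $\bar{\mathcal B}$ be a CBC for $\Phi$, let the disturbances satisfy (2.2), and suppose that*
$$
\ln\gamma_2-\gamma_1\tau\vartheta<0\qquad\text{for all }\vartheta\in J. \tag{5.3}
$$
*Then the open interval*
$$
Q:=\Big(\max_{\vartheta\in J}\gamma_2^{1/\vartheta},\ e^{\gamma_1\tau}\Big)
$$
*is nonempty. For $q\in Q$, define $\mathcal B(x,\vartheta):=q^\vartheta\bar{\mathcal B}(x)$.*

*(a) If $\mathscr U$ contains a compatible input at every state, then $\mathcal B$ is an A-CSBC under these inputs. With $c=\bar\varphi_1\bar w^2+\bar\eta_1$, its constants are*
$$
\begin{aligned}
&\gamma=\max\Big\{qe^{-\gamma_1\tau},\ \max_{\vartheta\in J}\gamma_2q^{-\vartheta}\Big\},\qquad \eta=\max\{qhc,\ q^{\varepsilon_2}hc,\ \bar\eta_2\},\\
&\varphi=\bar\varphi_2,\qquad \mu=\bar\mu,\qquad(\kappa,\beta)=\min\{1,q^{\varepsilon_2}\}\,(\bar\kappa,\bar\beta).
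\end{aligned}\tag{5.4}
$$

*(b) If $X$ is compact, then $\mathcal B$ is an A-CSBC under arbitrary inputs, with $\eta$ replaced by $\max_{\mathbb X}\mathcal B$.*

*(c) One can choose $q\in Q$ so that $q^\vartheta$ is the weight of [Z], that is,*
$$
q^\vartheta=\begin{cases}1,&\gamma_1>0,\ \gamma_2<1,\\ e^{\gamma_1\tau\alpha_1\vartheta},&\gamma_1>0,\ \gamma_2\ge1,\\ \gamma_2^{\vartheta/\alpha_2},&\gamma_1\le0,\ \gamma_2<1,\end{cases} \tag{5.5}
$$
*for some $0<\alpha_1<1$ and $\alpha_2>\varepsilon_2$.*

**Proof.** Condition (5.3) says that $\gamma_2^{1/\vartheta}<e^{\gamma_1\tau}$ for all $\vartheta\in J$, which is $Q\ne\emptyset$. Likewise, $q\in Q$ says precisely that $\gamma<1$. Since $q^0=1$ and $q^\vartheta\ge\min\{1,q^{\varepsilon_2}\}$, (5.1a) gives (3.1a).

Under a compatible input, $G_t\le c$. Lemma 5.3 and (5.1c) then yield
$$
\begin{aligned}
\text{flow:}\quad&\mathbb E[\mathcal B(x',\vartheta+1)]=q^{\vartheta+1}\mathbb E[\bar{\mathcal B}(x')]\le qe^{-\gamma_1\tau}\,\mathcal B(x,\vartheta)+q^{\vartheta+1}hc,\\
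\text{jump:}\quad&\mathbb E[\mathcal B(x',0)]=\mathbb E[\bar{\mathcal B}(x')]\le\gamma_2q^{-\vartheta}\,\mathcal B(x,\vartheta)+\bar\varphi_2\|w(0)\|^2+\bar\eta_2.
\end{aligned}
$$
In the first line $1\le\vartheta+1\le\varepsilon_2$, and in the second $\vartheta\in J$. Hence both imply (3.1b), which proves (a). Part (b) is immediate from $\mathcal B(x',\vartheta')\le\max_{\mathbb X}\mathcal B$.

Part (c) only renames $q$. In the first row of (5.5), $1\in Q$. In the second, $Q\subseteq(1,e^{\gamma_1\tau})$, whose points are $e^{\gamma_1\tau\alpha_1}$ with $0<\alpha_1<1$. In the third, $Q\subseteq(\gamma_2^{1/\varepsilon_2},1)$, whose points are $\gamma_2^{1/\alpha_2}$ with $\alpha_2>\varepsilon_2$. The remaining case, $\gamma_1\le0$ and $\gamma_2\ge1$, violates (5.3). $\blacksquare$

**Remark 5.5.** For the weights (5.5), the constants $\gamma,\kappa,\mu,\beta$ in (5.4) are exactly those obtained in [Z]. So is $\eta$ when $\gamma_1>0$, because then $h=(1-e^{-\gamma_1\tau})/\gamma_1$. When $\gamma_1\le0$, [Z] uses $\tau e^{-\gamma_1\tau}\ge h$ in place of $h$. Finally, the gain $\varphi$ in [Z] is the maximum of $\bar\varphi_2$ and a flow term. Thus no constant in (5.4) is worse.

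**Remark 5.6.** An explicit choice of base is $q_*=\gamma_*e^{\gamma_1\tau}$, where
$$
\gamma_*:=\max_{\vartheta\in J}\big(\gamma_2e^{-\gamma_1\tau\vartheta}\big)^{1/(\vartheta+1)}.
$$
By (5.3), $\gamma_*<1$. The flow factor $q_*e^{-\gamma_1\tau}$ equals $\gamma_*$, and every jump factor $\gamma_2q_*^{-\vartheta}$ is at most $\gamma_*$. Hence $q_*\in Q$ and $\gamma=\gamma_*$.

No positive weight of the counter extracts a smaller rate from (5.2) and (5.1c). Indeed, over $\vartheta$ flows followed by a jump the weights cancel, so the $\vartheta+1$ factors always multiply to $\gamma_2e^{-\gamma_1\tau\vartheta}$. This is an instance of the classical relation between diagonal scaling and maximum cycle means (see Sergeev et al. 2009).

## 6 Held Inputs

A value that satisfies (5.1b) at the sampled state need not satisfy it once the state has moved, so a held input need not be compatible. Theorem 5.4(b) covers this situation on compact sets, but its $\eta$ is too large to make (3.2) informative. The next result gives a correction that vanishes as $\tau\to0$, in the spirit of the sampling margins of Breeden et al. (2021). Its Lipschitz hypothesis holds for the polynomial data of [Z, Section 6] on compact sets.

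**Proposition 6.1.** *In the setting of Theorem 5.4, let $X,U,W$ be compact, and let $G$ be $\ell$-Lipschitz in $x$, uniformly in $(\nu,w)$. Suppose that, at each $x$, one value $\nu$ satisfies both (5.1b) and (5.1c) for all $w$. Then $\mathcal B$ is an A-CSBC when this value is held. Its constants are (5.4) with $c$ replaced by $c+\ell(K_1\tau+K_2\sqrt\tau)$, where*
$$
K_1=\max_{X\times U\times W}\Big(\|f_1\|+\sum_j\lambda_j\|\rho_j\|\Big),\qquad K_2=\max_X\|\sigma\|_F.
$$

**Proof.** Applying (5.1b) at the sampled state gives
$$
G_t\le G(x,\nu,w(t))+\ell\|x(t)-x\|\le c+\ell\|x(t)-x\|.
$$
The drift and Poisson terms of (2.1) contribute at most $K_1\tau$ to $\mathbb E\|x(t)-x\|$. By the Itô isometry, the Brownian term contributes at most $K_2\sqrt\tau$. Lemma 5.3 thus applies with the enlarged constant, and the proof of Theorem 5.4(a) is otherwise unchanged. $\blacksquare$

On unbounded sets, a CBC satisfying (5.3) need not lead to any A-CSBC for held inputs. The example below rests on the loss of controllability of an oscillator sampled at its own period (Kalman et al. 1963).

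**Example 6.2.** Let $X=\mathbb R^2$, $X_0=\{0\}$, $X_u=\{\|x\|\ge1\}$ and $W=\{0\}$, and let $U$ be the closed unit disc. Take no noise, any $\varepsilon_1\le\varepsilon_2$, and
$$
\tau=2\pi,\qquad f_1=Ax+\nu,\qquad f_2=x,\qquad A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$
The function $\bar{\mathcal B}=e^{\|x\|^2}$ satisfies (5.1a) with $\bar\kappa=\bar\mu=1$ and $\bar\beta=e$. For $\nu=-x/\max\{1,\|x\|\}$, considering $\|x\|\ge1$ and $\|x\|<1$ separately gives
$$
\mathcal L\bar{\mathcal B}=2(x^\top\nu)\bar{\mathcal B}\le-2\bar{\mathcal B}+2e.
$$
Hence $\bar{\mathcal B}$ is a CBC with $\gamma_1=2$ and $\gamma_2=1$, and (5.3) holds.

However, $e^{2\pi A}$ is the identity and $\int_0^{2\pi}e^{sA}\mathsf ds=0$, so every transition under a held input has $x'=x$. Suppose that some $\mathcal B$ were an A-CSBC for held inputs, and put $b(x)=\min_\vartheta\mathcal B(x,\vartheta)$. Applying (3.1b) at a minimizing counter gives $b(x)\le\gamma b(x)+\eta$. Then $\kappa\|x\|^2\le b(x)\le\eta/(1-\gamma)$ on all of $\mathbb R^2$, which is impossible.

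## 7 Case Study

Here, we evaluate our formulas on the three pairs of rates reported for the ring network in [Z, Section 7.1], taking those rates as given. The jump parameters are $\tau=0.1$, $\varepsilon_1=1$ and $\varepsilon_2=7$, and the computed entries are rounded.

| $(\gamma_1,\gamma_2)$ | $Q$ | $q$ used in [Z] | resulting $\gamma$ | $\gamma_*$ |
|---|---|---|---|---|
| $(0.1,\ 0.99)$ | $(0.9986,\ 1.0101)$ | $1$ | $0.9900$ | $0.9900$ |
| $(0.451,\ 1.00001)$ | $(1.00001,\ 1.0461)$ | $1.0045$ | $0.9955$ | $0.9777$ |
| $(-0.21,\ 0.77)$ | $(0.9634,\ 0.9792)$ | $0.9679$ | $0.9884$ | $0.9858$ |

The single formula (5.4) reproduces the three values of $\gamma$ found there. Since $q$ also affects $\kappa$, $\beta$ and $\eta$, the base with the smallest rate need not give the best probability bound.

## 8 Conclusion

In this work, we derived the A-CSBC construction of Zaker et al. from one integrating factor and one geometric weight. For uniformly bounded disturbances and compatible inputs, every base in the interval $Q$ yields a certificate, and the three original weights are recovered with equal or better constants. For held inputs, we bounded the cost of sampling on compact sets under a Lipschitz condition and a common input for flows and jumps. We also showed that, without compatibility, the construction can fail on unbounded sets.

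## References

Abate, A., Prandini, M., Lygeros, J. & Sastry, S. (2008), 'Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems', *Automatica* **44**(11), 2724–2734.

Breeden, J., Garg, K. & Panagou, D. (2021), 'Control barrier functions in sampled-data systems', arXiv:2103.03677.

Cassandras, C. G. & Lygeros, J., eds (2006), *Stochastic Hybrid Systems*, CRC Press.

Hespanha, J. P., Liberzon, D. & Teel, A. R. (2008), 'Lyapunov conditions for input-to-state stability of impulsive systems', *Automatica* **44**(11), 2735–2744.

Kalman, R. E., Ho, Y. C. & Narendra, K. S. (1963), 'Controllability of linear dynamical systems', *Contributions to Differential Equations* **1**, 189–213.

Kushner, H. J. (1967), *Stochastic Stability and Control*, Academic Press.

Lavaei, A., Soudjani, S. & Frazzoli, E. (2022), 'Safety barrier certificates for stochastic hybrid systems', *American Control Conference*; arXiv:2208.03478.

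Liberzon, D., Nešić, D. & Teel, A. R. (2014), 'Lyapunov-based small-gain theorems for hybrid systems', *IEEE Transactions on Automatic Control* **59**(6), 1395–1410.

Mironchenko, A., Yang, G. & Liberzon, D. (2018), 'Lyapunov small-gain theorems for networks of not necessarily ISS hybrid systems', *Automatica* **88**, 10–20.

Øksendal, B. & Sulem, A. (2005), *Applied Stochastic Control of Jump Diffusions*, Springer.

Prajna, S., Jadbabaie, A. & Pappas, G. J. (2007), 'A framework for worst-case and stochastic safety verification using barrier certificates', *IEEE Transactions on Automatic Control* **52**(8), 1415–1428.

Sergeev, S., Schneider, H. & Butkovič, P. (2009), 'On visualization scaling, subeigenvectors and Kleene stars in max algebra', *Linear Algebra and its Applications* **431**, 2395–2406.

Swikir, A., Girard, A. & Zamani, M. (2020), 'Symbolic models for a class of impulsive systems', *IEEE Control Systems Letters* **5**(1), 247–252; numbering as in arXiv:2005.08409.

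[Z] Zaker, M., Akbarzadeh, O., Samari, B. & Lavaei, A. (2024), 'Compositional design of safety controllers for large-scale stochastic hybrid systems', arXiv:2409.10018.
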